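# Where Small-η Error Ends: Regularized Off-Policy TD with Sobolev Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Manek and Kolter showed that a small ℓ₂ penalty η can make the fixed point of off-policy Temporal Difference (TD) learning blow up. We ask whether this must stop as η → 0 when the features are universal and the data cover every state. We work on the torus $\mathbb T^d$ with a Sobolev kernel of integer order $m\ge d/2+1$, and with stationary and sampling densities bounded above and below. In this setting, regularized TD converges to the true value function for every chain, reward and discount factor if and only if the ratio of the two densities has vanishing mean oscillation (VMO). Its size is irrelevant. For a VMO ratio, and in particular for any continuous one, least-squares TD on independent transitions attains the minimax rate for value functions in the kernel's space, without reweighting or Bellman completeness. In contrast, if $d\ge2$, an arbitrarily small jump of the ratio across an interface allows a complete failure at discount factors close to one. For some ergodic chain and some exactly representable value function, unregularized TD is exact, every regularized solution is worse than guessing zero, and the error grows faster than any power of 1/η.

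## 1 Introduction

TD learning with function approximation and off-policy data can be unstable, and ℓ₂ regularization is a common safeguard. Manek and Kolter [1] showed that the safeguard has failures of its own. The regularized fixed point can have poles at small values of the penalty η, which they call *small-η error*. It can also be *vacuous*, meaning that no value of η does better than the zero function. In their experiments, widening a neural network did not remove the small-η error.

With finitely many states, enough features and full coverage settle the matter at the bottom of the range. The TD matrix is then invertible, so all sufficiently small η are safe. On a continuous state space the TD operator is compact, and its poles can accumulate at zero. The solution at η = 0 may be exact while the solutions at small η have nothing to do with it. This raises our question: *with universal features and full coverage, what decides whether small-η error ever ends?*

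We answer it for Sobolev kernels of integer order $m$ on $\mathbb T^d$, with densities bounded above and below. The deciding quantity is the local oscillation of the *emphasis* $a=\pi/\mu$, the ratio of the stationary density to the sampling density.

**Small oscillation is enough, however large the shift.** The penalty η sets a length scale $h=\eta^{1/(2m)}$. If the squared mean oscillation of $a$ up to this scale is a small multiple of $1-\gamma$, then ridge regression on the unweighted data gives a contracting Bellman update for every chain. For continuous $a$, an *upper* bound on η therefore restores the on-policy guarantee.

**The condition is exact.** Suppose $2m\ge d+2$ and the oscillation does not vanish at small scales. Then for all γ close to one there are chains with arbitrarily small poles. There is also a single chain with a smooth value function whose error is unbounded as η → 0.

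**A jump can make a perfectly specified model vacuous.** The vacuous examples of [1] have a singular or nearly singular finite TD matrix. In ours the value function is representable and is the unique unregularized solution, so the penalty causes all of the damage.

| Result | Emphasis | Restrictions | Conclusion |
|---|---|---|---|
| Theorem 1, Corollary 2 | VMO | $2m>d$, any γ < 1 | No small poles; minimax rate if $V\in H^m$ |
| Theorem 4 | not VMO | $2m\ge d+2$, γ near 1 | Unbounded error for some chain |
| Theorem 5 | jump across an interface | $2m\ge d+2$, $d\ge2$, γ near 1 | Vacuous for some chain |

Table 1: Summary of results.

## 2 Preliminaries and Notation

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix an integer $m>d/2$ and put $L=(1-\Delta)^m$. The weight space is the Sobolev space $H=H^m$, with
$$\langle u,v\rangle_H=\int u\,Lv=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha u\,\partial^\alpha v,\qquad c_\alpha>0 .$$
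Its reproducing kernel is a periodic Matérn kernel. We identify a weight vector $v\in H$ with the function $v(s)=\langle v,\phi(s)\rangle_H$, where φ is the feature map.

Fix probability densities π and μ with values in $[\Lambda^{-1},\Lambda]$. We assume no smoothness of either. A *chain* is any Markov kernel $P$ that leaves π invariant. We write $\|\cdot\|$ for the $L^2(\pi)$ norm, so $\|P\|\le1$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For $\gamma\in(0,1)$ and a reward $R\in L^2$, the value function is $V=(I-\gamma P)^{-1}R$. Unless stated otherwise, $C$ denotes constants that depend only on $d,m,\Lambda$.

Sampling states from μ gives the regularized TD solution of [1, Eq. 5]:
$$V_\eta=(A+\eta I)^{-1}b,\qquad Av=L^{-1}[\mu(v-\gamma Pv)],\qquad b=L^{-1}[\mu R].\tag{1}$$
A *pole* is an $\eta>0$ at which $A+\eta I$ is singular. Since $A$ is compact on $H$, poles can accumulate only at zero. Statements about $V_\eta$ always refer to η that are not poles. If $V\in H$, then $V$ is the unique solution of the unregularized equation $Av=b$, and
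$$V-V_\eta=\eta(A+\eta I)^{-1}V.\tag{2}$$
Following [1], the model is *vacuous* if $\|V_\eta-V\|\ge\|V\|$ for all such η.

Let $S_\eta u$ be the minimizer of $\|v-u\|_\mu^2+\eta\|v\|_H^2$. It is the solution $v\in H^{2m}$ of $v+\eta Lv/\mu=u$. Equation (1) is equivalent to
$$V_\eta=S_\eta(R+\gamma PV_\eta).\tag{3}$$
Iterating the right side is fitted value iteration, or TD with a fully fitted target network. The number η is a pole exactly when some nonzero $v\in H^{2m}$ satisfies
$$\gamma Pv=v+\eta Lv/\mu.\tag{4}$$

The emphasis $a=\pi/\mu$ takes values in $[\Lambda^{-2},\Lambda^2]$. For an axis-parallel cube $Q$, let $a_Q$ be the Lebesgue mean of $a$ on $Q$, and put
$$\operatorname{osc}(a,Q)^2=\frac1{|Q|}\int_Q|a-a_Q|^2,\qquad \omega(h)=\sup_{\operatorname{side}(Q)\le h}\operatorname{osc}(a,Q).$$
The function $a$ is in VMO if $\omega(h)\to0$ as $h\to0$ [13]. Continuous functions are in VMO, and functions with a jump are not.

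## 3 Our Results

### 3.1 Small oscillation of the emphasis rules out small-η error.

**Theorem 1.** There is $C_0=C_0(d,m,\Lambda)$ with the following property. Suppose $0<\eta\le1$ and
$$C_0\,\omega(\eta^{1/(2m)})^2\le1-\gamma.\tag{5}$$
Then, for every chain and reward, η is not a pole, the update (3) is a $\sqrt\gamma$-contraction in $L^2(\pi)$, and
$$\|V_\eta-V\|\le\frac{2}{1-\gamma}\,\|S_\eta V-V\|.$$
The last norm tends to zero as η → 0. If $V\in H$, it is at most $\Lambda\sqrt\eta\,\|V\|_H$.

*Details.* Put $h=\eta^{1/(2m)}$, $\omega=\omega(h)$ and $|v|_\eta^2=\|v\|_\mu^2+\eta\|v\|_H^2$. The Sobolev embedding on a cube $Q$ of side $h$, and Parseval's identity, give
$$\sup_Q|v|^2\le Ch^{-d}\sum_{|\alpha|\le m}h^{2|\alpha|}\int_Q|\partial^\alpha v|^2,\qquad \sum_{|\alpha|\le m}h^{2|\alpha|}\int|\partial^\alpha v|^2\le C|v|_\eta^2.\tag{6}$$

Let $v=S_\eta u$. Squaring $u=v+\eta Lv/\mu$ and integrating against π yields
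$$\|u\|^2=\|v\|^2+2\eta\int a\,v\,Lv+\eta^2\int\frac{\pi}{\mu^2}(Lv)^2.\tag{7}$$
For constant $a$ the middle term is positive. We show that it can be only slightly harmful in general.

Let $a_h$ be the convolution of $a$ with a smooth nonnegative mollifier supported in the centered cube of side $h$. Then $a_h\ge\Lambda^{-2}$. Derivatives of the mollifier have mean zero, so $|\partial^\alpha a_h|\le C\omega h^{-|\alpha|}$ for $1\le|\alpha|\le m$. At the center of any cube $Q$ of side $h$ we have $|a_h-a_Q|\le C\omega$. The gradient bound extends this to all of $Q$, so
$$\int_Q|a-a_h|^2\le C\omega^2h^d.$$
Multiply by the first inequality in (6) and average over the position of $Q$. This gives $\int|(a-a_h)v|^2\le C\omega^2|v|_\eta^2$. By Young's inequality,
$$2\eta\left|\int(a-a_h)\,v\,Lv\right|\le\eta^2\int\frac{\pi}{\mu^2}(Lv)^2+C\omega^2|v|_\eta^2.\tag{8}$$

For the smooth part, expand $\langle a_hv,v\rangle_H$ by the Leibniz rule. The terms with no derivative on $a_h$ sum to at least $\Lambda^{-2}\|v\|_H^2$. After multiplication by η, every other term is at most
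$$C\eta\,\omega h^{|\beta|-|\alpha|}\|\partial^\beta v\|\,\|\partial^\alpha v\|\le C\omega\,|v|_\eta\,\sqrt\eta\,\|v\|_H,$$
where $|\beta|<|\alpha|\le m$. Hence
$$2\eta\int a_h\,v\,Lv\ge\Lambda^{-2}\eta\|v\|_H^2-C\omega^2|v|_\eta^2.\tag{9}$$
Combining (7)–(9),
$$\|u\|^2\ge(1-C_0\omega^2)\big(\|v\|^2+\Lambda^{-2}\eta\|v\|_H^2\big).$$
Under (5) this gives $\|S_\eta\|\le\gamma^{-1/2}$, and so $\|\gamma S_\eta P\|\le\sqrt\gamma$.

The error bound follows from $V_\eta-V=(I-\gamma S_\eta P)^{-1}(S_\eta V-V)$ and $1-\sqrt\gamma\ge(1-\gamma)/2$. Finally, $\|S_\eta V-V\|_\mu^2\le\|f-V\|_\mu^2+\eta\|f\|_H^2$ for every $f\in H$, which gives the last two claims. □

For example, if $a$ is Lipschitz with constant $L_a$, then every $\eta\le\min\{1,((1-\gamma)/(CL_a^2))^m\}$ is safe for every chain. The guarantee survives sampling, as we prove in Appendix B.

**Corollary 2.** Let $a\in\mathrm{VMO}$ and $\|V\|_H\le B$. Draw $n$ independent transitions $(s_i,r_i,s_i')$ with $s_i\sim\mu$, $s_i'\sim P(s_i,\cdot)$, $|r_i|\le1$ and $\mathbb E[r_i\mid s_i]=R(s_i)$. Let $\hat V$ solve the empirical version of (1) with $\eta=n^{-2m/(2m+d)}$. For every $\delta>0$ there are $C',n_0$, independent of $P$ and $R$, such that for $n\ge n_0$, with probability at least $1-\delta$,
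$$\|\hat V-V\|\le C'n^{-m/(2m+d)}.$$

The exponent is optimal, because the case $P=I$ is nonparametric regression [16].

### 3.2 Any persistent oscillation keeps small-η error alive.

Showing that $S_\eta$ expands some function would not be enough for a converse. We need a Markov chain that turns the expansion into a solution of (4). The next proposition builds one from a single cube on which $a$ oscillates.

A *reversible generator on Ω with rate at most $K$* is an operator
$$Gf(x)=\int(f(y)-f(x))\,\nu(x,dy),$$
where $\pi(dx)\nu(x,dy)$ is a symmetric nonnegative measure on $\Omega\times\Omega$ and $\nu(x,\Omega)\le K$. For $0\le t\le 1/K$, the operator $I+tG$ is then a reversible chain.

**Proposition 3.** Let $2m\ge d+2$ and $c>0$. There are $\kappa,K,h_0>0$, depending only on $c,d,m,\Lambda$, with the following property. Let $Q$ have side $h\le h_0$ and $\operatorname{osc}(a,Q)\ge c$, and let Ω be the concentric cube of side $Kh$. Then there are $v\in H^{2m}$ supported in Ω, and a reversible generator $G$ on Ω with rate at most $K$, such that
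$$Gv=h^{2m}Lv/\mu+\kappa v,\qquad |v|\le K,\qquad \int v\,d\pi\ge h^d/K.$$

The proof is in Appendix A. Put $\gamma_0=K/(K+\kappa)$. For $\gamma\in[\gamma_0,1)$ and $t=(1-\gamma)/\kappa$, the operator $P=I+(t/\gamma)G$ is a chain, and
$$\gamma Pv=v+t\,h^{2m}Lv/\mu.\tag{10}$$
So oscillation at scale $h$ produces a pole at $\eta=th^{2m}$. This is the same scale as in Theorem 1.

**Theorem 4.** Let $2m\ge d+2$. The following are equivalent.

1. The emphasis $a$ is in VMO.
2. For every $\gamma<1$ there is $\eta_0>0$ such that no chain has a pole in $(0,\eta_0)$.
3. For every $\gamma<1$, every chain and every $R\in L^2$, we have $\|V_\eta-V\|\to0$ as η → 0.

If $a\notin\mathrm{VMO}$, then for every γ sufficiently close to one there are a reversible chain and a value function $V\in C^\infty$ with $\limsup_{\eta\to0}\|V_\eta-V\|=\infty$.

*Details.* Theorem 1 shows that statement 1 implies statements 2 and 3. Suppose $a\notin\mathrm{VMO}$. There are cubes $Q_j$ of side $h_j\to0$ with $\operatorname{osc}(a,Q_j)\ge c>0$. Fix $\gamma\in[\gamma_0,1)$. By (10) we obtain chains $P_j$, acting within cubes $\Omega_j$, with poles $\eta_j\to0$. So statement 2 fails.

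To obtain a single chain we use Baire's theorem. Identify reversible chains with symmetric couplings $J=\pi(dx)P(x,dy)$. These form a compact metrizable space $\mathcal P$ under weak convergence. Because the marginals are fixed, this is weak operator convergence of $P$ on $L^2(\pi)$. In (1), $P$ appears between two compact operators, so $A$ depends continuously on $P$ in operator norm. Therefore
$$U_n=\{(P,V)\in\mathcal P\times C^\infty:\ \|\eta(A+\eta I)^{-1}V\|>n\text{ for some non-pole }\eta<1/n\}$$
is open.

It is also dense. Given $J$, keep its restriction to $\Omega_j^c\times\Omega_j^c$, use $P_j$ on $\Omega_j\times\Omega_j$, and delete the mass crossing between $\Omega_j$ and $\Omega_j^c$. Restore the marginals by adding mass on the diagonal of $\Omega_j^c$. The new chain still satisfies (10), so it has the pole $\eta_j$. It tends to $J$ as $j\to\infty$.

The leading Laurent coefficient of its resolvent at $\eta_j$ is a nonzero operator on $H$, so it does not vanish on all of $C^\infty$. After an arbitrarily small smooth change of $V$, the norm $\|\eta(A+\eta I)^{-1}V\|$ is thus unbounded near $\eta_j$.

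Any pair in $\bigcap_nU_n$, with $R=(I-\gamma P)V$, proves the last claim by (2). In particular, statement 3 fails. □

Some restriction on $m$ is necessary. If $d=m=1$, the maximum principle makes $S_\eta$ non-expansive in the supremum norm, and there are no poles for any $a$.

### 3.3 A jump can make a perfectly specified model vacuous.

We say that $a$ *has an interface* if there are a connected set Γ with more than one point and a constant $c>0$ such that $\operatorname{osc}(a,Q)\ge c$ for all cubes centered on Γ below some fixed size. For $d\ge2$, a jump of any size across a piece of hyperplane is an example.

**Theorem 5.** Let $2m\ge d+2$, and suppose $a$ has an interface. For every γ sufficiently close to one there are a uniformly ergodic chain and a value function $V\in H^{2m}$, with bounded reward, such that:

- $V$ is the unique unregularized TD solution;
- the poles accumulate at zero;
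- $\|V_\eta-V\|>\|V\|$ for every $\eta>0$ that is not a pole;
- $\|V_\eta-V\|\ge\exp(c'\eta^{-1/(3m)})$ for all small η that are not poles, where $c'>0$.

*Details.* We link copies of Proposition 3 into long Jordan blocks of $A$, with eigenvalues spaced closely enough to affect every small η. Constants here may also depend on $c$. Fix $\gamma\in(\gamma_0,1)$ and put $t=(1-\gamma_0)/\kappa$.

*Blocks.* A block of scale $h$ is a union of two disjoint cubes Ω from Proposition 3, both centered on Γ. Add their generators. Take a linear combination $v$ of their two functions with $\int v\,d\pi=0$ and $\|v\|^2=h^d$, and put $y=h^{2m}Lv/\mu$. The bounds in the proposition give $|v|\le C$. Since $y=Gv-\kappa v$, we also have $|y|\le C$ and $\int y\,d\pi=0$.

Let $h_j=h_1\varrho^{j-1}$, where $\varrho<1$ and then $h_1$ are chosen below. Use $n_j=\lceil h_j^{-2/3}\rceil$ blocks $B_{j,1},\dots,B_{j,n_j}$ of scale $h_j$, with functions $v_{j,k}$ and $y_{j,k}$. The side lengths of all these cubes sum to at most $C\sum_jh_j^{1/3}$. Some coordinate projection of Γ contains an interval. So for small $h_1$ we can place the cubes with pairwise disjoint projections.

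*The chain.* Let $P_0=I+(t/\gamma_0)\sum G$, summing over all blocks. Then $\gamma_0P_0v_{j,k}=v_{j,k}+ty_{j,k}$.

Let $E$ be the chain that resamples the state from π. Let $E'$ resample from π conditioned on the current cell of a partition whose cells are $B_{j,1}\cup B_{j,2}$, $B_{j,3}\cup B_{j,4}$, and so on. Define $E''$ in the same way from $B_{j,2}\cup B_{j,3}$, $B_{j,4}\cup B_{j,5}$, and so on. Unpaired blocks, and the complement of all blocks, are cells of their own. Each of $E,E',E''$ annihilates every $v_{j,k}$. Put
$$Zf=\sum_j\sum_{k=2}^{n_j}h_j^{-d}\,y_{j,k-1}\int v_{j,k}f\,d\pi,\qquad P=\frac{\gamma_0}{\gamma}P_0+\varepsilon(E+E'+E''+\vartheta Z),$$
where $3\varepsilon=1-\gamma_0/\gamma$.

On $B_{j,k-1}\times B_{j,k}$, the kernel of $Z$ relative to π is at most $Ch_j^{-d}$ in absolute value, and that of $E'+E''$ is at least $h_j^{-d}/C$. Elsewhere the kernel of $Z$ vanishes. Also $Z1=0$ and $\pi Z=0$. So $P$ is a chain for a small $\vartheta>0$ independent of ϱ and $h_1$. It is uniformly ergodic because $P\ge\varepsilon E$.

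Shrink ϑ so that $\sigma=\gamma\varepsilon\vartheta/t<1$, and put $\eta_j=th_j^{2m}$ and $v_{j,0}=0$. Substituting into (1) gives
$$Av_{j,k}=-\eta_j(v_{j,k}+\sigma v_{j,k-1}).$$
In particular, every $\eta_j$ is a pole.

*The value function.* Let $V=\sum_jh_j^{2m}v_{j,n_j}$ and $R=(I-\gamma P)V$. The series converges in $H^{2m}$, so $V$ is the unique unregularized solution. Invert each Jordan block in (2). Since the supports are disjoint,
$$\|V_\eta-V\|^2=\sum_jh_j^{4m+d}\Big(\frac{\eta}{\eta-\eta_j}\Big)^2\sum_{i=0}^{n_j-1}\Big(\frac{\sigma\eta_j}{\eta-\eta_j}\Big)^{2i},\qquad \|V\|^2=\sum_jh_j^{4m+d}.\tag{11}$$

If $\eta>\eta_1$, every factor $\eta/(\eta-\eta_j)$ exceeds one, so the error exceeds $\|V\|$.

For smaller η, choose $\varrho^{2m}=1-\sigma/3$. If $\eta_{j+1}<\eta<\eta_j$, then $|\eta-\eta_j|\le\sigma\eta_j/3$. The term $i=n_j-1$ in (11) gives
$$\|V_\eta-V\|\ge h_j^{2m+d/2}\,3^{n_j-1}\ge\exp(h_j^{-2/3})$$
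for all $j$, provided $h_1$ is small. We may also take $h_1$ so small that $\|V\|\le1$. Since $th_j^{2m}\le\frac32\eta$, both remaining claims follow. □

### 3.4 Emphatic approaches need to match only the discontinuities.

Example 3 of [1] shows that bias in a learned emphasis model can destabilize the value model. Suppose the TD updates are reweighted by a fixed model $\hat a$, bounded above and away from zero. The effective sampling density is proportional to $\hat a\mu$, so our theorems apply with $a/\hat a$ in place of $a$. Products and quotients of VMO functions with such bounds are again in VMO. We obtain the following.

**Corollary 6.** Let $2m\ge d+2$. Reweighted TD converges to $V$ as η → 0, for all chains, rewards and discount factors, if and only if $a/\hat a\in\mathrm{VMO}$. For continuous $\hat a$, this holds exactly when it holds without reweighting.

Reweighting can also do harm. If $d\ge2$, $a$ is continuous and $\hat a$ is a nonconstant piecewise constant model on a grid, then $a/\hat a$ has an interface. Unweighted TD then converges for every chain. Reweighted TD is vacuous for some chain and reward at each γ close enough to one.

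## 4 Related Work

On-policy, the projected Bellman operator is a contraction [2]. Berthier, Kobeissi and Bach [7] prove $V_\eta\to V$ for universal kernels, and Duan, Wang and Wainwright [8] give optimal rates for kernel LSTD. Both work on-policy. For Sobolev kernels and bounded densities, Theorem 4 identifies exactly the sampling distributions to which this convergence extends for all chains and discounts.

Off-policy, stability is usually obtained by restricting or correcting the sampling distribution [3, 4, 5], by a large penalty [6], or by using averagers [12]. The closest recent result is that of van der Laan and Kallus [9]. They remove Bellman completeness from fitted evaluation by estimating an occupancy ratio, and they treat general convex function classes. For unweighted regression, their bound retains a term involving the distribution mismatch and the Bellman projection residual. For our more special class, Theorem 1 and Corollary 2 show that no weights are needed when the ratio is in VMO.

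Chen and Qi [10] obtain minimax off-policy rates with a sieve two-stage least-squares estimator, under conditions that include a bounded transition density. Such a density makes $P$ compact. Then $S_\eta P\to P$ in norm, and $V_\eta\to V$ for any $a$, with a threshold that depends on $P$. Our positive results are uniform over all chains, including deterministic ones. The chains with unbounded error in Theorems 4 and 5 are necessarily non-compact. Perdomo et al. [11] characterize the success of LSTD and fitted iteration in finite dimensions through matrix conditions.

**Sources of the techniques.** VMO is due to Sarason [13]. It is known to govern compactness of commutators [14] and the freezing of coefficients in elliptic equations [15]. Inequality (9) is a Gårding inequality, and the proof of Theorem 1 follows that tradition. Lemma 7 is a variant of the classical link between majorization and doubly stochastic operators [17]. The notions of small-η error and vacuity come from [1].

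## 5 Conclusion

For Sobolev features of integer order $m\ge d/2+1$ and densities bounded above and below, small-η error ends for all chains and discounts exactly when the emphasis has vanishing mean oscillation. A large continuous shift is eventually harmless. A tiny jump across an interface can, at long horizons, make every regularized solution worse than zero.

Our positive results concern the fixed point, LSTD and fitted iteration. They do not assert stability of semi-gradient TD without a target network. The converse remains open for $2m=d+1$ with $d\ge3$, and we have not treated non-integer orders or Gaussian kernels.

## A Proof of Proposition 3

A reversible generator lowers a function where it is high and raises it where it is low. We therefore seek $v$ for which $aLv+\kappa\pi v$, suitably rescaled, has negative integral over each nontrivial superlevel set. Oscillation of $a$ lets us insert a large negative mass near the top of $v$ while barely changing $v$. Constants in this appendix may depend on $c$.

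### A.1 Two lemmas

**Lemma 7.** Let $v,g$ be bounded on Ω, with $\int_\Omega g\,d\pi=0$. Suppose that for some $\delta>0$,
$$\int_{\{v>t\}}g^+\,d\pi\le\int_{\{v>t+\delta\}}g^-\,d\pi\qquad\text{for all }t.\tag{12}$$
Then $Gv=g$ for a reversible generator on Ω with rate at most $\|g\|_\infty/\delta$.

*Details.* By (12), the law of $v$ under $g^-\pi$ stochastically dominates the law of $v+\delta$ under $g^+\pi$. Couple these laws by quantiles and disintegrate. We get a measure $J(dx,dy)$ with marginals $g^+\pi$ and $g^-\pi$, concentrated on $\{v(y)\ge v(x)+\delta\}$. Define
$$\pi(dx)\nu(x,dy)=\frac{J(dx,dy)+J(dy,dx)}{|v(x)-v(y)|}.$$
The rate is at most $|g|/\delta$, and $Gv=g^+-g^-$. □

**Lemma 8.** Let $\operatorname{osc}(a,Q)\ge c$ and $\theta>0$. There are a direction $e\in\{e_1,-e_1\}$ and a function $q$ supported in $Q$ such that
$$|q|\le \frac{C_\theta}{|Q|},\qquad\int q=-1,\qquad\int\frac qa=0,\qquad\int_{\{x\cdot e>t\}}q\le\theta\quad\text{for all }t.$$

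*Details.* Rescale so that $Q=[0,1]^d$. Let $\rho=1/a$, so that $\operatorname{osc}(\rho,Q)\ge c\Lambda^{-4}$. Put
$$\beta=\rho_Q/\operatorname{osc}(\rho,Q)^2,\qquad W(t)=\int_{Q\cap\{x_1>t\}}(\rho-\rho_Q).$$
If $\beta|W(t)|\le\theta$ for all $t$, take $e=e_1$ and $q=-1+\beta(\rho-\rho_Q)$.

Otherwise, pick $t$ with $|W(t)|>\theta/\beta$. The hyperplane $x_1=t$ splits $Q$ into parts $U,U'$, labeled so that the means satisfy $\rho_U<\rho_{U'}$. Both volumes are at least $|W(t)|/\Lambda^2$, and $\rho_{U'}-\rho_U\ge|W(t)|$. Let $e$ point from $U'$ to $U$, and take
$$q=\frac1{\rho_{U'}-\rho_U}\Big(\rho_U\frac{1_{U'}}{|U'|}-\rho_{U'}\frac{1_U}{|U|}\Big).$$
In this case all the half-space integrals are nonpositive. □

### A.2 The background profile

We rescale space so that $Q$ has side $r$, a small constant chosen later. One new unit of length equals $\ell=h/r$, and $\ell^{2m}L$ becomes $L_\ell=(\ell^2-\Delta)^m$. We keep the names $a,\pi,\mu$ for the rescaled functions. Write $L_0=(-\Delta)^m$, and let $B_s$ be the ball of radius $s$ about the origin.

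The hypothesis implies $m\ge2$. So $p(x)=|x|^2+(-1)^m|x|^{2m}$ has $L_0p$ equal to a positive constant. On $B_{1/2}$ we have $\frac34|x|^2\le p\le\frac54|x|^2$.

Take smooth cutoffs $\zeta,\chi$ with values in $[0,1]$. Let ζ equal one on $B_{1/4}$ and be supported in $B_{1/2}$. Let χ equal one on $B_1$ and be supported in $B_2$. For a point $z$ with $|z|=2$ and for $N>3$, set
$$\psi(x)=100(1-p(x))\zeta(x)+(100p(x-z)-2)\zeta(x-z),\qquad v_0(x)=\psi(x)+\chi(x/N).$$
Thus $v_0$ is a wide plateau of height 1, with a peak of height 101 and a dip to $-1$.

The set $\{v_0>97\}$ lies in $B_{1/4}$, where $L_0v_0$ is a negative constant. The set $\{\psi<0\}$ contains $\{v_0<0\}$ and lies in $z+B_{1/4}$, where $L_0v_0$ is a positive constant. Put $F_0=aL_0v_0+\kappa\pi v_0$. Fix $\kappa>0$ so small that, for some $c_1>0$,
$$F_0\le-c_1\ \text{ on }\{v_0>97\},\qquad F_0\ge c_1\ \text{ on }\{\psi<0\}.\tag{13}$$

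Next fix $N$ so large that $\int\pi v_0\ge2$ and, for some $c_2>0$,
$$\int_{\{v_0\le t\}}F_0\ge c_2\qquad\text{for all }t\ge-\tfrac12.\tag{14}$$
To see that this is possible, note that the region outside $B_N$ contributes at least $-CN^{d-2m}$, which tends to zero. For $t<1$, the part of $\{v_0\le t\}$ inside $B_N$ lies in $\{\psi<0\}$ and contains $\{\psi\le-3/2\}$. It contributes a fixed positive amount by (13). For $t\ge1$, the annulus $B_N\setminus B_3$ contributes at least $\kappa|B_N\setminus B_3|/\Lambda$, and $B_3$ contributes at least $-C$.

In particular, $c_2\le\int F_0\le C_1$ for a constant $C_1$. Put
$$c_3=\tfrac12c_1\,|\{v_0>100.5\}|,\qquad\theta=\frac{c_3}{4(C_1+1)},$$
and take $q$ and $e$ from Lemma 8.

### A.3 The perturbation

Near the origin $v_0$ is radial and decreasing. So there is a point $x_0\in B_{1/4}$ at which $v_0=99$ and $\nabla v_0$ is a positive multiple of $e$. Translate the coordinates so that $Q$ is centered at $x_0$. Fix a ball $B'$ about $x_0$ on which $98<v_0<100$.

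Below, $o(1)$ means a quantity that can be made arbitrarily small by first choosing $r$ small and then choosing ℓ small. These choices are uniform in π, μ and $Q$.

The function $f=q/a$ has mean zero and bounded $L^1$ norm. Extend it with period one in each coordinate, and let $u$ be the periodic mean-zero solution of $L_0u=f$. The Fourier coefficients satisfy $|\hat f(\xi)|\le C\min\{1,r|\xi|\}$. Since $2m\ge d+2$, the sum $\sum_{\xi\ne0}|\xi|^{1-2m}$ converges. Dominated convergence gives $\|u\|_{C^1}=o(1)$.

The Green's function of $L_0$ is smooth off the diagonal, and $\int f=0$. So at any fixed distance from $x_0$ within the period cell, each derivative of $u$ is $O(r)$.

Multiply $u$ by a fixed smooth cutoff supported in $B'$ and equal to one near $x_0$, and call the result $v_1$. Then $v_1\in H^{2m}$, and
$$\|v_1\|_{C^1}=o(1),\qquad \|L_0v_1-q/a\|_\infty=o(1).$$
By elliptic regularity, the derivatives of $v_1$ of order less than $2m$ are bounded in terms of $r$. Hence $\|(L_\ell-L_0)v_1\|_\infty=o(1)$, and the same holds for $v_0$.

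Set $v=v_0+\lambda v_1$ and $F=aL_\ell v+\kappa\pi v$. For bounded λ,
$$F=F_0+\lambda q+\mathcal E,\qquad\|\mathcal E\|_\infty=o(1),$$
with $\mathcal E$ supported in $B_{2N}$. The integral of $F$ is affine in λ with slope $-1+o(1)$. So we can choose $\lambda=\int F_0+o(1)\in(0,C_1+1)$ to make $\int F=0$. Outside $B'$ we have $v=v_0$, and on $B'$ we have $97.5<v<100.5$.

### A.4 Checking the level sets

We verify (12) for $g=F/\pi$, with some $\delta<1/2$.

On $\{v>100.5\}$ we have $F<0$, by (13). This proves (12) for $t\ge100.5$. On $\{v<0\}$ we have $F>0$. So for $t<-1/2$ the right side of (12) equals $\int F^-=\int F^+$, and (12) holds again.

For the remaining $t$, we first bound $\int_{\{v>t\}}F$.

- If $-1/2\le t\le97.5$, then (14) gives
$$\int_{\{v>t\}}F=-\int_{\{v_0\le t\}}(F_0+\mathcal E)\le-c_2+o(1).$$
- If $97.5\le t\le100.5$, then $\{v>t\}$ contains $\{v_0>100.5\}$ and lies in $\{v_0>97\}$. So $F_0+\mathcal E$ contributes at most $-c_3$. On $Q$ we have $\nabla v=\nabla v_0(x_0)+o(1)$. Hence $Q\cap\{v>t\}$ differs from a set $Q\cap\{x\cdot e>t'\}$ in measure $o(1)|Q|$. By Lemma 8, the term $\lambda q$ contributes at most $c_3/4+o(1)$.

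Thus $\int_{\{v>t\}}F\le-c_4$ on $[-1/2,100.5]$, for a constant $c_4>0$ independent of $r$. Inequality (12) now follows once we show that
$$\int_{\{t<v\le t+\delta\}}F^-\le c_4.$$

We have $F^-\le\Lambda^2|L_0v_0|+\lambda|q|+|\mathcal E|$, because $F_0>0$ wherever $v_0<0$. We treat the three terms in turn.

- Derivatives of a smooth function vanish almost everywhere on each of its level sets. So the image of the finite measure $|L_0v_0|\,dx$ under $v_0$ has no atoms. Since $\|v-v_0\|_\infty=o(1)$, the first term contributes at most $c_4/3$ once $r$ and δ are small.
- The derivative $\partial_ev$ is bounded below on $Q$, so the second term contributes at most $C\delta/r$.
- The third term contributes $o(1)$.

Fix $r$, and then fix δ and an upper bound for ℓ, so that each contribution is at most $c_4/3$.

Lemma 7 now gives a reversible generator with bounded rate and $Gv=L_\ell v/\mu+\kappa v$. Moreover $|v|\le101$ and $\int\pi v\ge1$. Return to the original coordinates and multiply $G$ and κ by $r^{2m}$, which replaces $\ell^{2m}$ by $h^{2m}$. Take $K$ large enough to cover the support and all the bounds. Take $h_0$ small enough that $Kh_0<1$ and the bound on ℓ holds. □

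## B Proof of Corollary 2

For large $n$, condition (5) holds. Let $\Sigma=\mathbb E_\mu[\phi\otimes\phi]$ and $T=(\Sigma+\eta I)^{1/2}$, so that $\|Tv\|_H=|v|_\eta$. By (6),
$$\sup_s\|T^{-1}\phi(s)\|_H^2\le\mathcal N:=C\eta^{-d/(2m)}.$$

Put $M=T^{-1}(A+\eta I)T^{-1}=T(I-\gamma S_\eta P)T^{-1}$. We have
$$(I-\gamma S_\eta P)^{-1}=I+\gamma S_\eta(I-\gamma PS_\eta)^{-1}P,\qquad |S_\eta u|_\eta\le\|u\|_\mu,\qquad\|\gamma PS_\eta\|\le\sqrt\gamma.$$
It follows that $\|M^{-1}\|_{H\to H}\le C/(1-\gamma)$.

Define $\hat M$ in the same way from
$$\hat A=\frac1n\sum_i\phi(s_i)\otimes(\phi(s_i)-\gamma\phi(s_i')).$$
By independence,
$$\mathbb E\|\hat M-M\|_{\mathrm{HS}}^2\le4\mathcal N^2/n\le Cn^{(d-2m)/(2m+d)}\to0.$$
So for large $n$, with probability at least $1-\delta/2$, the operator $\hat M$ is invertible and $\|\hat M^{-1}\|_{H\to H}\le2C/(1-\gamma)$.

The TD errors $\xi_i=r_i+\gamma V(s_i')-V(s_i)$ are bounded by $1+CB$ and have mean zero given $s_i$. They satisfy
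$$T(\hat V-V)=\hat M^{-1}\Big(\frac1n\sum_i\xi_i\,T^{-1}\phi(s_i)-\eta T^{-1}V\Big).$$
The average has second moment at most $(1+CB)^2\mathcal N/n$, and the last term has norm at most $B\sqrt\eta$. Both $\mathcal N/n$ and η are of order $n^{-2m/(2m+d)}$. Markov's inequality and $\|v\|\le\Lambda|v|_\eta$ complete the proof. □
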